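# All-or-nothing quantum memory in unifilar models of classical stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of a quantum model does not tell us how much of its memory has to be quantum. We ask how far the quantum register can shrink when any finite amount of classical memory is supplied for free and the process must be generated exactly. For the stationary output of almost every unifilar quantum hidden Markov model (one Kraus operator per symbol), in each dimension $d\ge2$ and over each finite alphabet of at least two symbols, the answer is all or nothing. If the memory purifies exponentially fast, uniformly over all output words, then the process has a finite classical hidden Markov model. Otherwise, every finite model needs a quantum register of the full dimension $d$, and the output identifies the minimal quantum model up to a unitary or antiunitary. Both behaviors occur with positive probability. At fixed $d$, the probability of the second tends to one as the alphabet grows.

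## I. Introduction

A model accounts for correlated observations by positing a memory that carries the past into the future. Even when the observations are classical, the most economical memory may be quantum [1,2]. Yet classical memory is cheap to build, and coherent memory is not. *How much of a quantum model can be replaced by classical hardware, with no change in its output?*

Riechers and Elliott [3] compare classical and quantum models by mapping each to the minimal generalized hidden Markov model (GHMM) of its output. If this has dimension $\ell_{\min}$, then any quantum hidden Markov model (QHMM) of the process has dimension at least $\sqrt{\ell_{\min}}$. This bound and its relatives [4,5] count total dimension, so a stored bit costs as much as a qubit. Indeed, the qubit that attains the bound in Ref. [3] generates a four-state Markov chain, which needs no quantum memory at all.

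At the other extreme, some QHMMs have no finite classical counterpart. Monràs and Winter [6] obtained examples from continuous symmetries, and Fanizza, Lumbreras, and Winter [7] from irrational rotations; see also Refs. [8,9]. These are specially constructed families. To our knowledge, it has not been determined what a typical model does, or how large its irreducibly quantum part is.

Here we settle both questions for unifilar QHMMs, which discard nothing besides their output. For almost every such model, run in its stationary state, the irreducibly quantum part is either trivial or the whole memory. The dividing line is *domination*, a notion from the theory of matrix products [10]. On the nondominated side we also obtain a strong form of identifiability: the classical output fixes the Kraus operators of the minimal model.

Sec. II introduces the models and the sense in which they are typical. Sec. III constructs classical models in the dominated case. Sec. IV proves the converse, together with the identification theorem. Supporting proofs and examples are in the appendices.

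## II. Framework

### A. QHMMs

Fix $d\ge2$ and a finite alphabet $\mathcal X$ with at least two symbols. We write words with the most recent symbol on the left, and set $\mathrm{Ad}_g(X)=gXg^\dagger$. Throughout, $\psi$ denotes a column vector and $\phi$ a row vector.

A QHMM consists of a state $\sigma_0$ on a finite-dimensional Hilbert space and completely positive (CP) maps $(B_x)_{x\in\mathcal X}$ whose sum preserves the trace. It generates the process $P(w)=\operatorname{tr}B_w(\sigma_0)$, where $B_{vw}=B_vB_w$. The Kraus operators of $B_x$ are indexed by an alphabet $\mathcal Y$ of trashed outcomes. Following Ref. [3], the model is *unifilar* if $|\mathcal Y|=1$.

Our subject is a unifilar model $K=(K_x)_{x\in\mathcal X}$ on $\mathbb C^d$, with $\sum_xK_x^\dagger K_x=I$. We put $A_w=\mathrm{Ad}_{K_w}$ and start the model in a stationary state $\rho$, so that

$$P_K(w)=\operatorname{tr}A_w(\rho).$$

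Stacking the Kraus operators gives an isometry. "Almost every" refers to Haar measure on such isometries.

A GHMM is a linear model of the same form, with no positivity required of its states or maps. The minimal GHMM of a process has dimension $\ell_{\min}$, the rank of the matrix $[P(vw)]_{v,w}$, and is unique up to similarity [6,11]. A QHMM of dimension $D$ is a GHMM on the $D^2$-dimensional space of Hermitian matrices [3].

### B. Hybrid models

**Definition 1.** A *hybrid model* is a QHMM on $\mathbb C^m\otimes\mathbb C^q$ with Kraus operators of the form $|j\rangle\langle i|\otimes L$. The *quantum register size* $q(P)$ is the least $q$ for which some hybrid model, with any finite $m$, generates $P$.

The first factor is a classical register. In particular, $q(P)=1$ exactly when $P$ has a finite hidden Markov model (HMM). Clearly $q(P_K)\le d$.

### C. Domination and genericity

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ denote singular values.

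**Definition 2.** A tuple $K$ of invertible matrices is *dominated* if there are $C>0$ and $\tau<1$ such that

$$\varsigma_2(K_w)\le C\tau^{|w|}\varsigma_1(K_w)\qquad\text{for every word }w.$$

Physically, a maximally mixed memory then purifies exponentially fast along *every* output word. This is much stronger than purification along almost every record [12].

We need one consequence. The cocycle of maps $A_x$ over the full shift has the same singular value gap. By Theorem A of Bochi and Gourmelon [10], this is equivalent to a continuous invariant splitting in which a line bundle is expanded exponentially more than its complement. Norms of products are then comparable to expansions along that line, and these multiply. Hence a dominated tuple satisfies

$$\|K_{vw}\|\ge c\,\|K_v\|\,\|K_w\|\qquad\text{for some }c>0\text{ and all }v,w.\tag{1}$$

For invertible $K_x$, the notation $K_\gamma$ extends to elements $\gamma$ of the free group $F$ on $\mathcal X$.

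**Definition 3.** The model $K$ is *generic* if each $K_x$ is invertible and the following hold for every nonempty word $u$.

- **(G1)** The eigenvalues of $K_u$ satisfy $\prod_i\lambda_i^{a_i}\bar\lambda_i^{b_i}\ne1$ for all integer vectors $(a,b)\ne(0,0)$ with $\sum_i a_i=\sum_i b_i=0$.
- **(G2)** Let $h$ be a left eigenvector of $K_u$. Let $\gamma_1,\dots,\gamma_d\in F$ be such that $\gamma_i\gamma_j^{-1}$ does not commute with $u$ for $i\ne j$. Then $hK_{\gamma_1},\dots,hK_{\gamma_d}$ are linearly independent.

Condition (G1) implies that the $|\lambda_i|$ are distinct.

Below, "algebraic" and "Zariski" refer to real polynomials in real and imaginary parts. A set is *semialgebraic* if it is described by finitely many such polynomial equations and inequalities. Projections and closures of semialgebraic sets are semialgebraic, and a semialgebraic set with empty interior lies in a proper algebraic subset [13].

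**Proposition 1.** *Almost every unifilar model is generic. If $K$ is generic, then:*

1. *its stationary state $\rho$ is unique and positive definite;*
2. *the complex multiples of the $K_w$ are Zariski dense in $M_d(\mathbb C)$;*
3. *the $A_w$ span all linear maps on Hermitian matrices, and $\ell_{\min}=d^2$.*

The proof is in App. A. Thus almost every unifilar model attains the bound of Ref. [3], and is a minimal QHMM of its output. Moreover, $(A_x)$ is the minimal GHMM. Since domination is unaffected by similarity, it can be read from the canonical GHMM of the process.

## III. When does classical memory suffice?

We use the following form of Dharmadhikari's polyhedral criterion [14].

**Lemma 1.** *Let $(A_x)$ be the maps of a QHMM with initial state $\rho$. Let $\Pi\ni\rho$ be a polytope of unit-trace Hermitian matrices such that $\operatorname{tr}A_v(X)>0$ for all $X\in\Pi$ and all words $v$. Suppose that, for some $n\ge1$, $A_v(X)/\operatorname{tr}A_v(X)\in\Pi$ whenever $X\in\Pi$ and $|v|=n$. Then the process has a finite HMM.*

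To see this, list as $Y_1,\dots,Y_N$ the normalized matrices $A_v(X)$ with $X$ a vertex and $|v|<n$. Then $A_x(Y_i)=\sum_jT^{(x)}_{ij}Y_j$ with nonnegative coefficients. Taking traces shows that $\sum_xT^{(x)}$ is stochastic. Expanding $\rho$ in the vertices supplies the initial distribution.

**Theorem 1.** *If $K$ is generic and dominated, then $P_K$ has a finite HMM.*

**Proof.** Let $\Sigma$ be the closed convex hull of the conditional states $\rho_w=A_w(\rho)/P_K(w)$. Since $\rho>0$, the probability $P_K(w)$ is comparable to $\|K_w\|^2$. By Eq. (1) there is therefore $\delta>0$ with

$$\operatorname{tr}A_v(X)\ge2\delta\|K_v\|^2\qquad\text{for all }X\in\Sigma\text{ and all }v.$$

Among unit-trace Hermitian matrices, choose a polytope $\Pi$ that contains the $\delta/2$-neighborhood of $\Sigma$ and lies in its $\delta$-neighborhood, in trace norm. Then $\operatorname{tr}A_v(X)\ge\delta\|K_v\|^2$ on $\Pi$.

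Domination gives $K_v/\|K_v\|=\psi_v\phi_v+O(\tau^{|v|})$ with unit vectors $\psi_v,\phi_v$. Together with the last bound, this yields

$$A_v(X)/\operatorname{tr}A_v(X)=\psi_v\psi_v^\dagger+O(\tau^{|v|}),$$

uniformly for $X\in\Pi$. The case $X=\rho$ gives $\rho_v\in\Sigma$. So, for long $v$, all these matrices lie within $\delta/2$ of $\Sigma$, and Lemma 1 applies. ∎

The same lemma explains our focus on unifilar models.

**Proposition 2.** *For $|\mathcal Y|\ge2$, the stationary output of almost every QHMM has a finite HMM.*

**Proof.** Put $n=2d-1$. We claim that, almost surely, the Kraus operators of each $A_w$ with $|w|=n$ span $M_d$. By Lemma 3 in App. A, one unnormalized example suffices. For every $x$, let $K_{x1}=\Delta$ be diagonal with distinct entries, and let $K_{x2}=J$ be the all-ones matrix. The products $\Delta^aJ^{n-a-b}\Delta^b$ with $0\le a,b<d$ span $M_d$, by the Vandermonde determinant.

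These maps $A_w$ therefore send all states, after normalization, into a compact set of positive definite states. Apply Lemma 1 to a polytope of states containing that set. ∎

## IV. Bounding the quantum register

We now show that, for generic $K$, a failure of domination leaves no room for any saving.

**Theorem 2.** *Let $K$ be generic and not dominated, and let $(B_x)$ be any finite-dimensional QHMM generating $P_K$. For every word $w$, every finite Kraus decomposition of $B_w$ contains an operator of rank at least $d$.*

Equivalently, the Choi matrix of $B_w$ has Schmidt number at least $d$, however long $w$ is. The proof studies all the operations that the rival model $B$ can reproduce through linear combinations of words.

Replace $\sigma_0$ by the Cesàro limit $\sigma$ of its iterates under $\sum_xB_x$. Since $P_K$ is stationary, the process is unchanged. Every Kraus operator of $B_w$ preserves the support of $\sigma$, and restricting to this support cannot increase ranks. We may thus assume that $\sigma>0$ on $\mathbb C^D$.

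Let $\mathcal A$ be the real algebra spanned by the $B_w$. If $\sum_w t_wB_w=0$, then

$$\operatorname{tr}\Big[A_v\Big(\sum_w t_wA_w\Big)A_u(\rho)\Big]=\sum_w t_wP_K(vwu)=0$$

for all $u,v$. By Proposition 1, this forces $\sum_w t_wA_w=0$. Hence $B_w\mapsto A_w$ defines an algebra homomorphism $\pi$ on $\mathcal A$.

**Definition 4.** A *lift* of $g\in M_d$ is a CP map $\Phi\in\mathcal A$ with $\pi(\Phi)=\mathrm{Ad}_g$. Let $\mathcal S$ be the set of matrices that have a lift, and $\mathcal O$ the set of its invertible interior points.

A lift satisfies $\operatorname{tr}\Phi(\sigma)=\operatorname{tr}(g\rho g^\dagger)$. As $\sigma$ and $\rho$ are positive definite and $\Phi$ is CP,

$$C^{-1}\|g\|^2\le\|\Phi\|\le C\|g\|^2,\tag{2}$$

with $C$ independent of $g$ and $\Phi$. So $\mathcal S$ is closed. It is also a semigroup containing the $K_x$ and the scalars.

Crucially, $\mathcal S$ is semialgebraic, because $D$ is finite. (Semialgebraicity is also the constraint exploited in Refs. [6,7], there for cones of states and effects.) Being Zariski dense, $\mathcal S$ has interior, so $\mathcal O\ne\varnothing$. Multiplication on either side by an invertible element of $\mathcal S$ maps $\mathcal O$ into itself.

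Call a matrix *proximal* if exactly one eigenvalue, counted with multiplicity, has maximal modulus. The next two propositions are proved in Apps. B and C.

**Proposition 3.** *If $K$ is generic and every element of $\mathcal O$ is proximal, then $K$ is dominated.*

**Proposition 4.** *Suppose that some element of $\mathcal O$ is not proximal. Then there are matrices $r\in\mathbb C^{d\times2}$ and $s\in\mathbb C^{2\times d}$, with $sr=I_2$, for which the following hold.*

1. *$rhs\in\mathcal S$ for every $h\in M_2$.*
2. *After complex conjugating the model $B$ if necessary, there are CP maps $W:M_2\to M_D$ and $R:M_D\to M_2$ such that*

$$R\,\Phi\,W=\mathrm{Ad}_{sgr}\tag{3}$$

*whenever $\Phi$ lifts $g$ and $sgr$ is invertible.*

Conjugating $B$ changes neither its output nor any rank. Eq. (3) says that one qubit can be written into the rival memory and read out coherently. To pass from two dimensions to $d$, we use triangular patterns of zeros, a device familiar from positive semidefinite rank [15].

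**Lemma 2.** *Let $\phi,\psi$ be nonzero, with $\phi\psi=0$. There are $\phi_1,\dots,\phi_d$ arbitrarily close to $\phi$, and $\psi_1,\dots,\psi_d$ arbitrarily close to $\psi$, such that $\psi_1\propto\psi$ and $[\phi_i\psi_k]$ is upper triangular with nonzero diagonal.*

Indeed, choose a basis with $e_1=\psi$ and dual vector $e_d^*=\phi$. Put $\psi_k=e_1+\epsilon e_k$ and $\phi_i=e_d^*+\epsilon e_i^*$. Then $\phi_i\psi_k=\epsilon\delta_{kd}+\epsilon\delta_{i1}+\epsilon^2\delta_{ik}$.

**Proof of Theorem 2.** By Proposition 3, Proposition 4 applies. Write $B_w=\sum_j\mathrm{Ad}_{L_j}$. Consider the pairs $(g,g')\in\mathcal O^2$ for which

$$h(g,g')=s\,gK_wg'\,r$$

is invertible. They form a nonempty open set. For any lifts $\Phi,\Phi'$ of such a pair, Eq. (3) gives

$$\sum_jR\,\Phi\,\mathrm{Ad}_{L_j}\,\Phi'W=\mathrm{Ad}_{h(g,g')}.\tag{4}$$

For each $j$, the pairs admitting lifts for which the $j$th term is nonzero form a semialgebraic set. Finitely many such sets cover an open set, so one of them contains a nonempty open box $N\times N'$. Fix the corresponding operator $L=L_j$.

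Choose $(g,g')$ in the box, and a nonzero row $a$ and column $b$ with $a\,h(g,g')\,b=0$. Apply Lemma 2 to $\phi=asgK_w$ and $\psi=g'rb$. The maps $g\mapsto asgK_w$ and $g'\mapsto g'rb$ are linear and surjective, hence open. We can therefore write

$$\phi_i=asg_iK_w,\qquad\psi_k=g_k'rb,\qquad g_i\in N,\ g_k'\in N'.$$

For each $i$, choose lifts $\Phi_i,\Phi_i'$ of $g_i,g_i'$, and Kraus operators $M_i$ of $R\Phi_i$ and $M_i'$ of $\Phi_i'W$, such that $M_iLM_i'\ne0$.

Every Kraus operator of $\mathrm{Ad}_h$ is a multiple of $h$. So Eq. (4) gives $M_iLM_k'=c_{ik}h(g_i,g_k')$ for all $i,k$, with $c_{ii}\ne0$. Consequently

$$(aM_i)\,L\,(M_k'b)=c_{ik}\,\phi_i\psi_k.$$

This $d\times d$ matrix is triangular with nonzero diagonal, and it factors through $L$. Thus $\operatorname{rank}L\ge d$. ∎

**Corollary 1 (all or nothing).** *For every generic unifilar model, and hence for almost every one,*

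$$q(P_K)=\begin{cases}1&\text{if }K\text{ is dominated},\\ d&\text{otherwise.}\end{cases}$$

This follows from Theorems 1 and 2, since the Kraus operators of a hybrid model have rank at most $q$. Genericity cannot be dropped: App. D gives a minimal model with $1<q<d$.

We next return to identifiability. A primitive quantum Markov chain is determined up to a unitary and a phase by its *quantum* output, phases included [16]. Here we see only the outcomes of one fixed measurement, and the rival model may use trash.

**Theorem 3.** *Let $K$ be generic and not dominated. For every QHMM of dimension $d$ generating $P_K$, there is a unitary or antiunitary $U$ such that $B_x=\mathrm{Ad}_{UK_xU^{-1}}$ for all $x$, and $\sigma_0=U\rho U^{-1}$.*

**Proof.** Both models are minimal GHMMs. So there is a trace-preserving linear bijection $T$ of the Hermitian matrices with $B_w=TA_wT^{-1}$ and $\sigma_0=T(\rho)$. The state $\sigma_0$ is stationary, and it is positive definite because no smaller QHMM exists. The only possible lift of $g$ is $T\,\mathrm{Ad}_gT^{-1}$.

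Take $r,s$ from Proposition 4. Choose $g,g'\in\mathcal O$ and nonzero $a,b$ with $asg'grb=0$. The open sets $V=\mathcal Orb$ and $V^*=as\mathcal O$ then contain an orthogonal pair.

For $\psi\in V$ and $\phi\in V^*$, the first part of Proposition 4 gives $\psi\phi\in\mathcal S$. Thus the map

$$X\mapsto\big(\phi\,T^{-1}(X)\,\phi^\dagger\big)\,T(\psi\psi^\dagger)$$

is positive. Evaluating it at $\sigma_0$ shows that $T(\psi\psi^\dagger)\ge0$. Taking its trace shows that $\phi T^{-1}(X)\phi^\dagger=\operatorname{tr}(Y_\phi X)$ for some $Y_\phi\ge0$.

The vectors $\psi\in V$ annihilated by some $\phi\in V^*$ form a nonempty open set. For any of them, apply Lemma 2 and put $X_k=T(\psi_k\psi_k^\dagger)$. Then $\operatorname{tr}(Y_{\phi_i}X_k)=|\phi_i\psi_k|^2$. Hence $Y_{\phi_k}$ annihilates $X_1,\dots,X_{k-1}$, but not $X_k$. The supports of $X_1+\dots+X_k$ therefore increase strictly for $k=1,\dots,d$. In dimension $d$, this forces $X_1$ to have rank one.

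The $2\times2$ minors of $T(\psi\psi^\dagger)$ are polynomials vanishing on an open set, so they vanish identically. As $T$ preserves the trace, it maps pure states to pure states. A continuous injection of a compact connected manifold without boundary into itself is surjective, so $T$ is an affine bijection of the state space. By Kadison's theorem [17], such a bijection is conjugation by a unitary or antiunitary. ∎

Finally, neither case of Corollary 1 is exceptional.

**Theorem 4.** *For each $d\ge2$ and $|\mathcal X|\ge2$, the dominated and the nondominated unifilar models each contain a nonempty open set. At fixed $d$, the Haar probability of domination tends to zero as $|\mathcal X|\to\infty$.*

**Proof.** The constructions are given in App. D. ∎

## V. Conclusion

We have determined how much quantum memory is needed to generate the stationary output of almost every unifilar QHMM. All of these processes have the same minimal GHMM dimension $d^2$ and the same minimal QHMM dimension $d$. Yet some can be generated with finite classical memory alone, while for the others no finite classical memory removes even one quantum dimension. In the latter case, the output also identifies the minimal model.

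Our results concern exact generation with finite memory. They do not bound the number of states in Theorem 1, and it would be interesting to know how this number behaves as domination is lost. Theorem 3 identifies only models of the minimal dimension. We leave open whether every larger model of a generic nondominated process contains an encoded copy of $K$ or of its complex conjugate.

## Appendix A: Generic models

A tuple is *irreducible* if its matrices have no common nontrivial invariant subspace. For such a tuple, the map $X\mapsto\sum_xK_x^\dagger XK_x$ has a positive definite eigenvector $Q$ with eigenvalue $\mu>0$ [18]. The matrices $\mu^{-1/2}Q^{1/2}K_xQ^{-1/2}$ then satisfy the normalization condition.

**Lemma 3.** *A proper algebraic set of tuples, invariant under simultaneous similarity and common positive rescaling, meets the normalized tuples in a set of Haar measure zero.*

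Irreducible tuples form a nonempty open set, so one of them lies outside the algebraic set. So does its normalization. The normalized tuples form a connected analytic manifold, on which a nonzero analytic function vanishes only on a null set.

**Proof of Proposition 1.** Definition 3 imposes countably many conditions. We place the failures of each inside a set covered by Lemma 3, to which the noninvertible tuples are always added.

*Condition (G1).* Fix $u,a,b$. Multiply the quantities $\prod_i\lambda_i^{a_i}\bar\lambda_i^{b_i}-1$ over all permutations of the $\lambda_i$ and, independently, of the $\bar\lambda_i$. The result is an invariant rational function of $K$ and $\bar K$. It is nonzero when all $K_x$ equal one diagonal matrix whose entries and their conjugates are algebraically independent.

*Condition (G2).* Fix $u,\gamma_1,\dots,\gamma_d$. Over the connected set of invertible tuples for which $K_u$ has simple spectrum, the pairs $(K,[h])$ form a $d$-sheeted covering.

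This covering is connected. To see this, restrict it to the subfamily in which all $K_x$ equal one matrix $G$. The pairs $(G,[h])$ with $hG\propto h$ form a vector bundle over projective space, from which we remove only a proper complex subvariety. The restricted covering is thus connected, and so is the whole.

It therefore suffices to find one pair $(K,[h])$ at which $\det[hK_{\gamma_i}]\ne0$. The tuples for which some eigenvector fails then lie in a proper invariant algebraic set.

Embed $F$ in $SL_2(\mathbb R)$ as a Schottky group, $\gamma\mapsto k_\gamma$. Take $K_x=\mathrm{Sym}^{d-1}k_x$ and $h=\eta^{\otimes(d-1)}$, where $\eta$ is a left eigenvector of $k_u$. Then $K_u$ has simple spectrum. In a Schottky group, an element fixing $[\eta]$ commutes with $k_u$. So the points $[\eta k_{\gamma_i}]$ are distinct, and their $(d-1)$th tensor powers are independent by the Vandermonde determinant.

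Now let $K$ be generic.

*Part 1.* A nonzero invariant space of row vectors contains a left eigenvector of some $K_x$. By (G2), applied with powers of another symbol, it is the whole space. Thus $K$ is irreducible. The support of a stationary state is invariant, so every stationary state is positive definite. The line through two distinct stationary states would contain a singular one, which proves uniqueness.

*Part 2.* Let $\mathbb T_u$ be the group of invertible matrices that are diagonal in the eigenbasis of $K_u$. By (G1), its characters $\prod_i t_i^{a_i}\bar t_i^{b_i}$ remain distinct on the subgroup generated by $K_u$ and the scalars. They remain linearly independent there, so

$$K_u\text{ and the scalars generate a Zariski-dense subgroup of }\mathbb T_u.\tag{A1}$$

Let $H$ be the Zariski closure in $GL_d(\mathbb C)$ of the nonzero multiples of the $K_w$. A Zariski-closed subsemigroup of an algebraic group is a group. By (A1), the identity component of $H$ contains every $\mathbb T_u$. It therefore contains every $K_x$, and is irreducible.

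Fix one $u$. The spaces $\mathbb CE_{ij}$ with $i\ne j$ are pairwise inequivalent nontrivial irreducible real representations of $\mathbb T_u$. The Lie algebra of $H$ is thus the sum of the diagonal matrices and some of these spaces. If one were missing, closure under brackets would leave a proper coordinate subspace invariant. Hence $H=GL_d(\mathbb C)$.

*Part 3.* A linear functional vanishing on all $A_w$ vanishes on all $\mathrm{Ad}_g$, by Part 2. The latter span all linear maps on Hermitian matrices. So the $A_w(\rho)$ span the Hermitian matrices, the $\operatorname{tr}\circ A_v$ span their dual, and $\ell_{\min}=d^2$. ∎

## Appendix B: Proximal semigroups are dominated

Proposition 3 is in the spirit of the alternative between elliptic products and uniform hyperbolicity in $SL_2(\mathbb R)$ [19], and of the theory of semigroups with interior points [20]. The difficulty is that the $K_x$ may lie on the boundary of $\mathcal S$. We need three lemmas, in the first two of which $K$ is generic.

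Write $\mathbb P$ for the projective space of $\mathbb C^d$, viewed as the real algebraic variety of pure states. The first lemma is a form of escape from subvarieties [21] along a prescribed sequence.

**Lemma 4.** *Suppose that $\psi_0,\psi_1,\ldots$ lie in a proper algebraic subset of $\mathbb P$, and that $\psi_{n-1}=K_{x_n}\psi_n$ in $\mathbb P$ for all $n\ge1$. Then $x_1x_2\cdots$ is eventually periodic.*

**Proof.** The Zariski closures of the tails $\{\psi_n:n\ge N\}$ stabilize at some algebraic set $Y$. Let $Z$ be an irreducible component of $Y$ of maximal dimension.

The points of any tail that lie in $Z$ are Zariski dense in $Z$. By irreducibility, this remains true after imposing $x_{n+1}=x$, for a suitable symbol $x$. Hence $K_x^{-1}Z\subseteq Y$, and so $K_x^{-1}Z$ is again a component of maximal dimension. Iterating, we find a component $Z$ and a nonempty word $u$ with $K_uZ=Z$.

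By (A1), $Z$ is invariant under $\mathbb T_u$. Being proper, it avoids the dense orbit of $\mathbb T_u$, on which all eigencoordinates are nonzero. So some left eigenvector $h$ of $K_u$ annihilates infinitely many $\psi_n$. For these $n$,

$$hK_{\gamma_n}\psi_0=0,\qquad\gamma_n=(x_1\cdots x_n)^{-1}.$$

By (G2), these $\gamma_n$ occupy fewer than $d$ cosets of the centralizer of $u$. Infinitely many share a coset. For any two such indices $n<n'$, the word $x_{n+1}\cdots x_{n'}$ commutes with $u$. It is therefore a power of the shortest word $z$ of which $u$ is a power. The sequence thus ends in $zzz\cdots$. ∎

**Lemma 5.** *Let $u$ be a nonempty word. Let $\Omega\subset\mathbb P$ be open and semialgebraic, with $K_u\Omega\subseteq\Omega$. If $\overline\Omega$ misses some hyperplane, then it misses the hyperplane spanned by the nonleading eigenvectors of $K_u$. The same holds for the action on row vectors.*

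**Proof.** Use eigencoordinates with $|\lambda_1|>\dots>|\lambda_d|$. By compactness, we may perturb the avoided hyperplane to $\sum_if_iz_i=0$ with all $f_i\ne0$.

Suppose that some point of $\overline\Omega$ has $z_1=0$. By curve selection [13], it is the limit as $t\downarrow0$ of a semialgebraic arc $z(t)$ in $\Omega\cap\{z_1\ne0\}$. Normalize to $z_j(t)=1$ a coordinate that is nonzero at the limit. Discard coordinates that vanish identically. The others have Puiseux expansions

$$z_i(t)=(a_i+o(1))\,t^{\alpha_i},\qquad a_i\ne0,\quad\alpha_1>0=\alpha_j.$$

Consider the affine functions $l_i(\kappa)=\log|\lambda_i|-\kappa\alpha_i$. Initially $l_1$ is strictly largest, but $l_j$ eventually exceeds it. Let $\kappa>0$ be the first value at which $l_1$ meets others, and let $\mathcal I$ be the set of their indices. Then $\alpha_i<\alpha_1$ for $i\in\mathcal I$. We can therefore choose $\xi>0$ with

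$$|f_1a_1|\,\xi^{\alpha_1}=\sum_{i\in\mathcal I}|f_ia_i|\,\xi^{\alpha_i}.\tag{B1}$$

The points $K_u^nz(\xi e^{-n\kappa})$ lie in $\Omega$ for large $n$. After division by $e^{nl_1(\kappa)}$, their coordinates are

$$(a_i+o(1))\,\xi^{\alpha_i}(\lambda_i/|\lambda_i|)^n\qquad\text{for }i\in\mathcal I\cup\{1\},$$

and $o(1)$ otherwise. By (G1) and Kronecker's theorem, the relative phases approach any prescribed values along a subsequence.

Choose them so that the terms $f_iz_i$ with $i\in\mathcal I$ all point opposite to $f_1z_1$. By (B1), the limit lies on the avoided hyperplane. It also lies in $\overline\Omega$, a contradiction. Transposition gives the statement for row vectors. ∎

**Lemma 6.** *Let $K$ be any tuple of invertible matrices. Let $\Omega\subset\mathbb P$ be nonempty and open, with closure missing a hyperplane. Suppose that $K_x\Omega\subseteq\Omega$ for all $x$, and that for some $n\ge1$, $K_w\overline\Omega\subset\Omega$ whenever $|w|=n$. Then $K$ is dominated.*

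**Proof.** We use the contraction argument of Earle and Hamilton [22]. Regard $\Omega$ as a bounded subset of $\mathbb C^{d-1}$. For a tangent vector $v$ at $z$, let $|v|_z$ be the supremum of $|Df(z)v|$ over holomorphic maps $f$ from $\Omega$ to the unit disk. Holomorphic self-maps of $\Omega$ do not increase this norm.

Let $G$ be the projective action of a word of length $n$. Its image lies in a compact subset of $\Omega$. So $G+t(G-G(z))$ also maps $\Omega$ into itself, for some $t>0$ independent of $z$ and the word. Hence

$$|DG(z)v|_{G(z)}\le|v|_z/(1+t).$$

The norm $|\cdot|_z$ is uniformly bounded below by a multiple of the Euclidean norm, and is finite at each point. At a fixed point $[\psi]\in\Omega$, the derivative of the action of $K_w$ thus decays exponentially in $|w|$, uniformly in $w$.

In the Fubini–Study metric, this derivative has norm $\|QK_w\|/\|K_w\psi\|$, where $\|\psi\|=1$ and $Q$ projects orthogonally away from $K_w\psi$. As $QK_w$ differs from $K_w$ by a matrix of rank one, this is at least $\varsigma_2(K_w)/\varsigma_1(K_w)$. ∎

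**Proof of Proposition 3.** Fix $g_0\in\mathcal O$, scaled to have leading eigenvalue one. Then $g_0^n\to\psi_*\phi_*$ for its leading right and left eigenvectors.

For $g\in\mathcal O$, the matrix $g_0^ng$ lies in $\mathcal O$. Its leading eigenvalue is therefore a nowhere-zero holomorphic function of $g$. These functions converge locally uniformly to $\phi_*g\psi_*$, which does not vanish identically on any open set. By Hurwitz's theorem,

$$\phi_*g\psi_*\ne0\qquad\text{for all }g\in\mathcal O.\tag{B2}$$

Call a set of row vectors *transverse* to a set of column vectors if all their pairings are nonzero. An open set transverse to a given set is also transverse to its closure. Otherwise a vanishing pairing with a limit point could be perturbed to one with a point of the set.

Let $\Omega^*$ be the projective image of $\phi_*\mathcal O$, and define

$$\Omega=\{\psi\in\mathbb P:\ \phi\psi\ne0\text{ for all }\phi\in\overline{\Omega^*}\}.$$

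Both sets are open and semialgebraic, with $\Omega^*K_x\subseteq\Omega^*$ and $K_x\Omega\subseteq\Omega$. By (B2), the open set $\mathcal O\psi_*$ is transverse to $\Omega^*$. It therefore lies in $\Omega$, so $\Omega$ is nonempty. Also, $\overline\Omega$ is transverse to $\Omega^*$.

Lemma 5 thus applies to both sets, for every nonempty word $u$. Applied to $\Omega$, it shows that no nonleading eigenvector of $K_u$ lies in $\overline\Omega$. Applied to $\Omega^*$, it shows that no element of $\overline{\Omega^*}$ annihilates the leading eigenvector, which therefore lies in $\Omega$. In summary,

$$\partial\Omega\text{ contains no eigenvector of any }K_u.\tag{B3}$$

Suppose that for every $n$ there are a word $w$ of length $n$ and a point $\psi\in\overline\Omega$ with $K_w\psi\notin\Omega$. By invariance, all intermediate points of this orbit lie in $\partial\Omega$. Compactness and a diagonal argument then give an infinite backward orbit $\psi_{n-1}=K_{x_n}\psi_n$ in $\partial\Omega$.

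The boundary is semialgebraic with empty interior. By Lemma 4, the symbols $x_n$ are eventually periodic. So for some nonempty word $z$ and some point $\psi$, we have $K_z^{-m}\psi\in\partial\Omega$ for all $m\ge0$. The eigenvalues of $K_z$ have distinct moduli, so these points converge to an eigenvector. This contradicts (B3).

Hence $K_w\overline\Omega\subset\Omega$ for all words of some fixed length, and Lemma 6 completes the proof. ∎

## Appendix C: Extracting a qubit

Here we prove Proposition 4.

### 1. A full two-dimensional corner

Let $g\in\mathcal O$ be nonproximal. Perturb two diagonal entries of its Schur form and rescale. We may then assume that $g$ has two distinct eigenvalues of modulus one, and that all others have smaller modulus.

A subsequence of the powers of $g$ converges to the spectral projection $p$ for these two eigenvalues, so $p\in\mathcal S$. Write $p=rs$ with $sr=I_2$.

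The set $\mathcal S_2=\{h:rhs\in\mathcal S\}$ is a closed semigroup containing $s\mathcal Sr$. In particular, it contains a neighborhood of $sgr$. It also contains $(sgr)^{-1}$, which is a limit of positive powers of $sgr$. It thus contains a neighborhood of $I_2$, and hence the connected group $GL_2(\mathbb C)$. By closedness, $\mathcal S_2=M_2$. This proves Part 1.

### 2. Lifting the corner

By Eq. (2), the lifts of $p$ form a compact convex semigroup $\mathcal T$. For $\Phi\in\mathcal T$, the Cesàro means of its powers converge to an idempotent $E_\Phi\in\mathcal T$ satisfying $\Phi E_\Phi=E_\Phi$.

Choose an idempotent $E\in\mathcal T$ of least rank as a linear map. If $\Phi\in E\mathcal TE$, then $E_\Phi=EE_\Phi E$. Minimality of the rank forces $E_\Phi=E$, and so $\Phi=\Phi E=E$. Thus

$$E\mathcal TE=\{E\}.\tag{C1}$$

For $h\in GL_2(\mathbb C)$, sandwiching a lift of $rhs$ between two copies of $E$ gives a lift in $E\mathcal AE$. This lift is unique. Indeed, let $\Phi_1,\Phi_2$ be two such lifts, and let $\Psi\in E\mathcal AE$ lift $rh^{-1}s$. By (C1), $\Phi_1\Psi=\Psi\Phi_2=E$, whence $\Phi_1=\Phi_1\Psi\Phi_2=\Phi_2$.

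Denote the unique lift by $\Lambda(h)$. Uniqueness gives

$$\Lambda(hh')=\Lambda(h)\Lambda(h'),\qquad\Lambda(I_2)=E,\qquad\Lambda(ch)=|c|^2\Lambda(h).$$

By Eq. (2), $\|\Lambda(h)\|$ is comparable to $\|h\|^2$. The map $\Lambda$ is locally bounded with closed graph, so it is continuous. Finally, if $\Phi$ lifts $g$ and $sgr$ is invertible, then

$$E\Phi E=\Lambda(sgr).\tag{C2}$$

### 3. Identifying the representation

The range of a unital CP idempotent is completely order isomorphic to a $C^*$-algebra, by the theorem of Choi and Effros [23]. Apply this to

$$X\mapsto e^{-1/2}E(e^{1/2}Xe^{1/2})\,e^{-1/2},\qquad e=E(I),$$

on the support of $e$. That support carries the whole range of $E$. We obtain an algebra $\mathcal C=\bigoplus_iM_{n_i}$ and CP maps $W_0:\mathcal C\to M_D$ and $R_0:M_D\to\mathcal C$ with

$$W_0R_0=E,\qquad R_0W_0=\mathrm{id}.$$

The maps $R_0\Lambda(h)W_0$ form a group of CP maps on $\mathcal C$ with CP inverses. Any such map is a $*$-automorphism followed by conjugation with an invertible element. Since $SL_2(\mathbb C)$ is connected, it does not permute the blocks. Since it is also perfect and simply connected, there are continuous representations $\varrho_i$ of $SL_2(\mathbb C)$ with

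$$R_0\Lambda(h)W_0=\bigoplus_i\mathrm{Ad}_{\varrho_i(h)}.$$

Each $\varrho_i$ is a direct sum of representations $\mathrm{Sym}^a(h)\otimes\mathrm{Sym}^b(\bar h)$. On $h=\mathrm{diag}(t,t^{-1})$, such a summand has norm of order $t^{a+b}$ as $t\to\infty$. But $\Lambda(h)=W_0[R_0\Lambda(h)W_0]R_0$ has norm of order $t^2$. The largest value of $a+b$ is therefore exactly one.

Some summand is thus $h$ or $\bar h$. Conjugating $B$ if necessary, we may assume it is $h$. Compose $W_0$ with conjugation by the inclusion of this summand, and $R_0$ with conjugation by an equivariant projection onto it. This gives CP maps with

$$W=EW,\qquad R=RE,\qquad R\Lambda(h)W=\mathrm{Ad}_h.$$

The last identity extends from $SL_2(\mathbb C)$ to $GL_2(\mathbb C)$ by scaling. Together with (C2), it proves Eq. (3). ∎

## Appendix D: Examples

Domination is invariant under simultaneous similarity and rescaling. Every nonempty open set of tuples contains an irreducible one, which can be normalized as in App. A. For the first claim of Theorem 4, it therefore suffices to give open sets of unnormalized tuples.

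### 1. Example: No quantum register

Take all $K_x$ invertible and close to a single rank-one projector. They map a small closed ball around its range in $\mathbb P$ into the interior of that ball. By Lemma 6, every tuple in this open set is dominated.

### 2. Example: Full quantum register

Consider the condition that, for every unit vector $\psi$, some nonempty word $w$ satisfies

$$\|K_w\psi\|<|\det K_w|^{1/d}.\tag{D1}$$

By compactness of the unit sphere, this condition is open. It is unaffected by rescaling individual $K_x$ or by adding symbols.

It also excludes domination. If $K$ is dominated, any limit point of $K_x^n/\|K_x^n\|$ has the form $\psi\phi$ with unit vectors $\psi,\phi$. Eq. (1) then gives $\|K_w\psi\|\ge c\|K_w\|$ for every $w$. Meanwhile,

$$|\det K_w|^{1/d}\le(C\tau^{|w|})^{1/d}\|K_w\|.$$

So (D1) fails at this $\psi$ for all long words. Yet iterating the condition produces arbitrarily long words satisfying (D1) at $\psi$.

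Two symbols suffice to meet the condition. Choose $U_0,U_1$ generating a dense subgroup of $SU(d)$ [24]. By compactness of the group, their positive words are also dense. Diagonalize $U_1$, and let $H\ne0$ be real, diagonal, and traceless. Set

$$K_0=U_0,\qquad K_1=U_1e^{\epsilon H},$$

so that all determinants equal one.

Given a unit vector $\psi$, choose a word $v$ for which $\psi'=U_v\psi$ has $\psi'^\dagger H\psi'<0$. At $\epsilon=0$, the norm $\|K_1^nK_v\psi\|$ equals one. Its derivative in $\epsilon$ is $n\,\psi'^\dagger H\psi'$ plus a term independent of $n$, and so is negative for large $n$. By compactness, finitely many words give a uniformly negative derivative over the whole sphere. The condition therefore holds for all small $\epsilon>0$.

For the second claim of Theorem 4, generate a Haar-random model from independent complex Gaussian matrices as

$$K_x=G_x\Big(\sum_yG_y^\dagger G_y\Big)^{-1/2}.$$

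Almost surely, some pair from the infinite sequence $(G_x)$ lies in the open set of pairs just constructed. The average of $G_y^\dagger G_y$ converges almost surely to a multiple of the identity. Hence the corresponding pair of $K_x$ satisfies the condition for all sufficiently large alphabets. The probability of domination thus tends to zero.

### 3. Example: An intermediate register

Let $K'$ be generic and dominated in dimension $d'$, and let $K''$ be generic and not dominated in dimension $d''$. Run them independently, with Kraus operators $K'_x\otimes K''_y$ on the product alphabet. The product process has $\ell_{\min}=(d'd'')^2$, so this model is minimal.

Replacing the first factor by its HMM gives $q\le d''$. Conversely, ignoring the first component of each symbol turns a hybrid model of the product into one of $P_{K''}$, so $q\ge d''$. Thus $1<q=d''<d'd''$, which Corollary 1 forbids for generic models.
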